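# The Computational Price of Safety in Linear Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification in linear bandits when every pull must satisfy an unknown linear safety constraint, in the model of Shang, Colin, Barlier and Cherkaoui (2023). Without the constraint, tractable algorithms attain the optimal sample complexity of each instance. We show that with the constraint they lose a factor of essentially the dimension $d$. We first determine the instance-optimal sample complexity, leading constant included, and attain it with unlimited computation. We then give a polynomial-time algorithm that is within a factor $d$ of it on every instance. Our main result is that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm is within a factor $d/\log^C d$, for an absolute constant $C$. The hard instances have an explicit list of arms, a single constraint, and no unsafe arm.

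## 1 Introduction

In fixed-confidence best-arm identification (BAI), an agent samples arms until it can name a near-optimal one with error probability at most $\delta$. In linear bandits, the arms are vectors in $\mathbb R^d$ and the mean reward is an unknown linear function. Since Soare et al. (2014), the aim has been *instance optimality*: the agent should spend its samples only on the directions that matter for the instance at hand. This aim has been met. The best allocation solves a convex design problem, and tractable algorithms track it.

Shang et al. (2023) add a *stage-wise* safety constraint. An arm can be pulled at any level $\gamma\in[0,1]$, such as a dose or a power setting. Only a small level is known to be safe at the start, and higher levels must be justified by data before they are used. Their algorithm estimates safe levels once, freezes them, and runs a gap-based rule. They set aside rules built on a lower bound because none was available, and they leave the analysis of updated safety levels open.

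Two questions remain. What is the optimal sample complexity of an instance under stage-wise safety? Can a tractable rule attain it, as it can without safety?

We answer the first question exactly, and the second in the negative. Information about some arms can certify others, which can then be pulled at a much higher level. Choosing what to certify first is a combinatorial problem, and it is hard even to approximate.

**Contributions.**

1. We define a characteristic time $T^\star$ and show that the optimal sample complexity is $(2T^\star+o(1))\log(1/\delta)$. Both bounds take effect once $\log(1/\delta)$ is polynomial in the size of the instance.
2. We give a polynomial-time algorithm with dynamic safety levels that uses at most $(2dT^\star+o(1))\log(1/\delta)$ samples. It repeatedly plays a G-optimal design on the actions certified so far.
3. We prove that, under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm replaces this factor $d$ by $d/\log^C d$.

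The sampling rule in the second item never looks at the rewards. Up to logarithms, its worst-case ratio to the instance optimum cannot be improved by any efficient gap-based, elimination-based or game-based rule.

**Outline.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithms and states the theorems. Section 5 describes the hard instances. The remaining proofs are in the appendix.

## 2 Related Work

**Best-arm identification.** Garivier and Kaufmann (2016) determined the asymptotic complexity of unstructured BAI, and Degenne and Koolen (2019) treated multiple correct answers. For linear bandits, Fiez et al. (2019) match the instance lower bound up to logarithms. Degenne et al. (2020) and Jedra and Proutière (2020) match it asymptotically. In all these works the available actions do not depend on the data.

**Bandits with safety constraints.** Amani et al. (2019) study regret under a stage-wise linear constraint. Wang et al. (2022) study safe BAI with independent coordinates and escalate each dose as confidence grows. Their lower bound concerns an agent that may pull every safe dose from the start, so it does not charge for escalation. Camilleri et al. (2022) and Das et al. (2026) obtain instance-dependent guarantees when only the recommendation must be safe. For safe control, Saligrama (2026) derives regret lower bounds from the limited information available before a commitment. We know of no earlier matching instance-wise bounds for the model of Shang et al.

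**Computational hardness.** Brukhim et al. (2025) prove hardness of bandit learning for a specially constructed reward class. Here the class is linear and the arms are listed explicitly.

Our intermediate covering problem is a depth-three form of minimum monotone satisfying assignment (Alekhnovich et al., 2001; see Guruswami et al., 2026, for the parameterized version). Manurangsi et al. (2021) obtain nearly tight gaps for related hypergraph problems from a planted clique hypothesis. We use the random clause subsets of Dinur and Manurangsi (2018), but need a stronger soundness statement, for long lists of labels and with polylogarithmic loss. Our proof adapts two ideas to coloured graphs: dense graphs contain highly connected subgraphs (Mader, 1972), and these stay connected under vertex sampling (Censor-Hillel et al., 2014).

## 3 Problem Formulation

For $B\succeq0$ we write $\|x\|_B^2=x^\top Bx$. For a pair $\nu=(\theta,\mu)$ we write $\|\nu\|_B^2=\|\theta\|_B^2+\|\mu\|_B^2$.

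### 3.1 Best-arm identification with safety constraints

The input consists of rational arms $x_1,\dots,x_K$ spanning $\mathbb R^d$, rationals $\eta,\varepsilon>0$ and $\bar\gamma\in(0,1]$, and a confidence level $\delta=e^{-L}$ with $L$ a positive integer. An *action* is a vector $\gamma x_k$ with level $\gamma\in[0,1]$. Pulling $a$ reveals $a^\top\theta$ and $a^\top\mu$, each with independent standard Gaussian noise.

An action is *safe* for $\nu=(\theta,\mu)$ if $a^\top\mu\ge-\eta$. The level $\bar\gamma$ is known to be safe, so $\nu$ lies in the polyhedron
$$\mathcal M=\{(\theta,\mu)\in\mathbb R^{2d}:\ \bar\gamma x_k^\top\mu\ge-\eta\ \text{ for all }k\}.$$
Let $\mathrm{opt}(\nu)$ be the largest mean reward of a safe action. An action is *correct* for $\nu$ if it is safe and $a^\top\theta\ge\mathrm{opt}(\nu)-\varepsilon$.

An algorithm pulls $a_1,a_2,\dots$, stops at a time $\tau$, and returns an action. It is *valid* if, for every input and every $\nu\in\mathcal M$, the probability that it pulls an unsafe action or returns an incorrect one is at most $\delta$. We put $A_t=\sum_{s\le t}a_sa_s^\top$ and $\Sigma=\sum_kx_kx_k^\top$.

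### 3.2 The characteristic time

For $\nu\in\mathbb R^{2d}$ and $B\succeq0$, let
$$U_\nu(B)=\{\nu'\in\mathcal M:\ \|\nu'-\nu\|_B\le1\}.$$
We say that $B$ *certifies* an action if that action is safe for every element of $U_\nu(B)$. We call $B$ *terminal* if some action is correct for every element of $U_\nu(B)$. Both properties persist when $B$ increases, and every $B$ certifies the actions $\bar\gamma x_k$.

A *schedule* for $\nu$ is a finite sequence of actions $a_i$ and durations $h_i>0$ with the following property. If
$$B_0=0,\qquad B_i=B_{i-1}+h_ia_ia_i^\top,$$
then $B_{i-1}$ certifies $a_i$ for each $i$, and the last matrix is terminal. The characteristic time is
$$T^\star(\nu)=\inf\Big\{\sum_ih_i:\ (a_i,h_i)_i\text{ is a schedule for }\nu\Big\}.$$
We write $B(t)$ for the matrix accumulated by real time $t$, held constant after the schedule ends.

Without the certification requirement, only the last matrix would matter. For a fixed answer, terminality is a family of linear constraints on that matrix, which gives the usual convex design problem. With certification, the order of the pulls matters.

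### 3.3 Learning objective

An instance has *size at most* $S\ge2$ if $S$ bounds the bit length of the input other than $L$, as well as $1/\eta$, $1/\varepsilon$, $1/\bar\gamma$, $\max_k\|x_k\|$, $\|\theta\|$ and $\|\mu\|$. In particular $K,d\le S$.

A randomized algorithm is *efficient* if its first $t$ rounds take time polynomial in $S$, $L$, $t$ and the bit length of the integer parts of the observations. Observations are read bit by bit.

For a function $\alpha(d)\ge1$, a valid algorithm is *$\alpha$-competitive* if there is a constant $c$ such that, on every instance of size at most $S$ and for every $L\ge S^c$,
$$\mathbb P_\nu\big(\tau\le(2\alpha(d)T^\star(\nu)+1/S)L\big)\ge\tfrac12 .$$

Some control of the burn-in is needed to pose a computational question, since on a fixed instance any finite computation becomes negligible as $L\to\infty$. The requirement is mild. By Markov's inequality, it follows from any bound $\mathbb E\tau\le\alpha T^\star L+S^{O(1)}L^{1-\Omega(1)}$.

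## 4 Safe Best-Arm Identification

Let $\kappa=L^{-1/5}$, $b=\lceil\sqrt L\rceil$ and $\Gamma=\{0,L^{-2},2L^{-2},\dots,1\}$.

### 4.1 Forced-exploration phase

The agent first pulls each action $\bar\gamma x_k$ exactly $\lceil b/\bar\gamma^2\rceil$ times. From then on $A_t\succeq b\Sigma$. Let $\hat\nu_t$ be a rational vector within $\|\cdot\|_{A_t}$-distance $1$ of the least-squares estimate of $\nu$, and put
$$\beta_t(p)=\sqrt{2(1+1/b)\big(\log(1/p)+d\log(1+t)\big)}.$$
The confidence set is
$$\mathcal C_t=\{\nu'\in\mathcal M:\ \|\nu'-\hat\nu_t\|_{A_t}\le\bar\beta_t\},$$
where $\bar\beta_t$ is a rational number in $[\beta_t(\delta)+1,\beta_t(\delta)+2]$.

### 4.2 Sampling with dynamic safety levels

> **Algorithm 1.** Run the forced-exploration phase. Then, for batches $j=0,1,2,\dots$:
>
> 1. If some $\gamma x_k$ with $\gamma\in\Gamma$ passes the stopping test, return it.
> 2. For each $k$, let $\hat\gamma_k$ be the largest element of $\{\bar\gamma\}\cup\{\gamma\in\Gamma:\ \gamma x_k^\top\mu'>-\eta\text{ for all }\nu'\in\mathcal C_t\}$.
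> 3. Choose weights $\lambda_k\ge0$ with $\sum_k\lambda_k\le1$ by rule (D) or rule (P).
> 4. Pull each $\hat\gamma_kx_k$ exactly $\lceil b\lambda_k\rceil$ times.

Write $V(\lambda)=\sum_k\lambda_k\hat\gamma_k^2x_kx_k^\top$.

**Design rule (D).** Choose $\lambda$ with $\max_k\|\hat\gamma_kx_k\|^2_{V(\lambda)^{-1}}\le(1+\kappa)d$.

**Planning rule (P).** Let $\tilde\nu$ be the estimate at the end of forced exploration. Take a schedule for $\tilde\nu$ of duration at most $T^\star(\tilde\nu)+\kappa$, and multiply its durations by $(1-\kappa)^{-2}$. Let $h=b/(2(1+\kappa)^7L)$. In batch $j$, let $\lambda_k$ be the fraction of $[jh,(j+1)h]$ that this plan spends on arm $k$. Once the plan is exhausted, use (D).

**Stopping rule and decision rule.** An action $a$ passes the test if both of the following hold for every $\nu'\in\mathcal C_t$:

- $a^\top\mu'>-\eta$;
- $(g'x_k-a)^\top\theta'<\varepsilon$ whenever $g\in\Gamma$, $gx_k^\top\mu'\ge-\eta$ and $g'\in\{g,g+L^{-2}\}$.

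Every safe level lies between such a pair $g,g'$. A passing action is therefore correct for every element of $\mathcal C_t$.

### 4.3 Analysis

Our first result identifies the statistical cost of safe identification.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold on every instance of size at most $S$, for every $L\ge S^c$.*

*(a) Every valid algorithm has $\tau\ge(2T^\star(\nu)-1/S)L$ with probability at least $1-1/S$.*

*(b) Algorithm 1 with rule (P) is valid and has $\tau\le(2T^\star(\nu)+1/S)L$ with probability at least $1-1/S$.*

Since $S$ may be any upper bound on the size, rule (P) has $\tau/\log(1/\delta)\to2T^\star(\nu)$ in probability. However, it requires a near-optimal schedule. Rule (D) avoids this computation.

**Theorem 2.** *Algorithm 1 with rule (D) is valid and efficient. Under the conditions of Theorem 1, it has $\tau\le(2dT^\star(\nu)+1/S)L$ with probability at least $1-1/S$. In particular, it is $d$-competitive.*

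A G-optimal design supplies a $1/d$ share of the information of every certified action at once. It therefore keeps pace with every schedule, slowed down by a factor $d$. Our main theorem shows that this is essentially the best an efficient algorithm can guarantee.

**Theorem 3 (Main theorem).** *There is an absolute constant $C$ such that, under randomized ETH, no efficient algorithm is $O(d/\log^Cd)$-competitive.*

The instances behind Theorem 3 have up to $2^{d^{O(1)}}$ arms, and the algorithm is allowed time polynomial in that number. Hardness also holds when all parameters are polynomial in $d$.

**Theorem 4.** *Fix $\xi\in(0,1)$. The following hold even if competitiveness is required only on instances of size $d^{O(1)}$, where the exponent may depend on $\xi$.*

*(a) No efficient algorithm is $O(1)$-competitive unless $\mathrm{NP}\subseteq\mathrm{BPP}$. None is $2^{\log^{1-\xi}d}$-competitive unless NP has randomized quasi-polynomial-time algorithms.*

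*(b) Under the Hypergraph Dense versus Random conjecture, no efficient algorithm is $d^{1-\xi}$-competitive.*

The complexity assumptions are stated in Appendix A.

## 5 The Hard Instances

### 5.1 A covering problem

An instance of *Gap-Cover* has $N$ labels and $r$ tests. Each test comes with an explicit list of *accepted sets*, which are nonempty sets of at most $m$ labels. A set $W$ of labels *covers* a test if it contains one of that test's accepted sets. Given integers $q\ge1$ and $s$ with $m\le s\le r/2$, the task is to distinguish two cases.

- **Yes:** some set of at most $q$ labels covers every test.
- **No:** no set of at most $s$ labels covers more than $r/2$ tests.

**Proposition 5.** *There is a constant $C_0$ such that, under randomized ETH, Gap-Cover has no randomized polynomial-time algorithm, even for large $r$ with $m,q\le\log^{C_0}r$ and $s\ge r/\log^{C_0}r$.*

### 5.2 The arms

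Let $d=2r+1$, with orthonormal basis $e_0,e_1,\dots,e_r,f_1,\dots,f_r$. Each label $\ell$ receives a vector $p_\ell\in\mathrm{span}(f_1,\dots,f_r)$. All coordinates of these vectors are independent and uniform on $\{1+j/(2N):0\le j<2N\}$.

Put $\omega=1/(4rN)$ and $R=4r^3$. Let $H$ be the least integer with $2^{-H}\le(\omega/(4R))^2$, and set
$$\eta=1,\qquad\varepsilon=2^{-H},\qquad\bar\gamma=\varepsilon^2,\qquad M=2r/\varepsilon^2 .$$
For each test $i$, let $y_i=e_0+e_i$. There are three kinds of arms.

- **Candidates:** $z_0=e_0$ and $z_i=z_0+y_i$ for $1\le i\le r$.
- **Probes:** $Mu$, where $u$ is one of $e_1,\dots,e_r,f_1,\dots,f_r$ or one of the $p_\ell$.
- **Triggers:** $Mu$ with $u=\sum_{\ell\in J}p_\ell+\varepsilon y_i$, for each test $i$ and each of its accepted sets $J$.

The parameters are
$$\mu=2e_0,\qquad\theta=2e_0-2\sum_{i=1}^r(e_i+f_i).$$
The size is polynomial in the length of the Gap-Cover instance. Every arm has $x^\top\mu\ge0$, so every action is safe. The candidates have reward $2$ and all other arms have negative reward.

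To stop, the agent must estimate every $y_i^\top\theta$ to accuracy about $\varepsilon$. The candidates are too short to do this quickly, and raising a probe to full level takes time of order $H$. A trigger, however, has a positive safety mean. Once the probes of its labels have been raised, it is certified at full level and reveals $y_i^\top\theta$ at almost no cost. The agent should thus raise a small set of labels that covers the tests.

**Proposition 6.** *In the Yes case, $T^\star\le16qH$. In the No case, $T^\star\ge sH/(12m)$ with probability at least $1-2^{-r/2}$ over the vectors $p_\ell$.*

### 5.3 From a competitive algorithm to a decision procedure

**Corollary 7.** *An efficient $\alpha$-competitive algorithm yields a randomized polynomial-time algorithm for the Gap-Cover instances with $r$ large and $s/(mq)\ge400\,\alpha(2r+1)$.*

*Proof.* Build the instance above, and let $S$ be a polynomial bound on its size. Take $L=S^c$, with $c$ large enough for both Theorem 1 and competitiveness. Simulate the algorithm for $\lfloor sHL/(10m)\rfloor$ pulls, and answer Yes if it has stopped. This takes polynomial time, as the bits of the Gaussian observations can be sampled with total variation error $o(1)$.

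In the Yes case, with probability at least $1/2$,
$$\tau\le33\alpha qHL\le\tfrac{33}{400}\,sHL/m .$$
In the No case, Theorem 1(a) gives, with probability $1-o(1)$,
$$\tau\ge\big(sH/(6m)-1\big)L>sHL/(10m).$$
Independent repetitions separate the two cases. ∎

*Proof of Theorem 3.* Combine Proposition 5 and Corollary 7, with $C=3C_0+1$. ∎

**Remark 8.** The parameter $\nu$ is the same for all hard instances of a given dimension, so a correct guess of $\nu$ does not help. The proof of the No case uses only alternatives within distance $1$ of $\nu$, and the proof of Theorem 1(a) applies to any closed subset of $\mathcal M$ containing $\nu$. The hardness therefore persists when a bound $\|\theta\|,\|\mu\|\le2\sqrt d+1$ is known, as in the boundedness assumption of Shang et al.

## 6 Conclusion

Stage-wise safety separates what is statistically possible from what is computationally possible in linear BAI. The instance optimum is $2T^\star\log(1/\delta)$. Under randomized ETH, the best ratio to it that polynomial time can guarantee is $d$, up to logarithmic factors.

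Our bounds hold in probability, for Gaussian noise, and we have not optimized the polynomial burn-in. We have not removed the logarithmic gap between Theorems 2 and 3. For polynomially many arms, our nearly tight bound rests on an average-case conjecture. A natural next step is to find geometric conditions on the arms under which good schedules can be computed.

## Appendix A. Cited Results and Assumptions

**(F1) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $X_s$ be predictable vectors and $\epsilon_s$ conditionally $1$-sub-Gaussian noise. Let $V_t=V_0+\sum_{s\le t}X_sX_s^\top$ with $V_0\succ0$ fixed. With probability at least $1-p$, for all $t$,
$$\Big\|\sum_{s\le t}\epsilon_sX_s\Big\|_{V_t^{-1}}^2\le2\log\frac1p+\log\frac{\det V_t}{\det V_0}.$$

**(F2) G-optimal design** (Kiefer and Wolfowitz, 1960; Khachiyan, 1996). For vectors spanning $\mathbb R^d$, weights satisfying rule (D) exist. They can be computed in time polynomial in the input length and $1/\kappa$.

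**(F3) Quadratic programming** (Kozlov et al., 1979). A rational convex quadratic can be minimized exactly over a rational polyhedron in polynomial time.

**(F4) Quasi-linear PCP** (Ben-Sasson and Sudan, 2008; Dinur, 2007). There are constants $c_0,\epsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas with $n=O(n_0\log^{c_0}n_0)$ clauses. Satisfiable formulas remain satisfiable. Otherwise, every assignment satisfies fewer than $(1-\epsilon_0)n$ clauses of the image.

**(F5) Label cover** (Raz, 1998, in the regular form of Feige, 1998). For every $j\ge1$, a 3-CNF formula of size $n$ can be mapped in time $n^{O(j)}$ to a biregular bipartite graph with a set of permitted symbol pairs on each edge. If the formula is satisfiable, some assignment of symbols satisfies all edges. Otherwise none satisfies more than a fraction $2^{-c_1j}$, where $c_1>0$ is absolute.

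**Randomized ETH** (see Impagliazzo et al., 2001). No bounded-error randomized algorithm decides 3-SAT with $n_0$ clauses in time $2^{o(n_0)}$.

**Hypergraph Dense versus Random** (Chlamtáč et al., 2017, Conjecture 1.5, for randomized algorithms). Fix $m$ and $0<a'<a<m-1$, and let $q^{1+a'}\le N^{(1+a)/2}$. No polynomial-time algorithm distinguishes with high probability between two kinds of $m$-uniform hypergraphs on $N$ vertices: a random one with edge probability $N^{a-(m-1)}$, and an arbitrary one containing a $q$-vertex subhypergraph of average degree at least $q^{a'}$. Only Theorem 4(b) uses this conjecture.

## Appendix B. Proofs

Below, $\mathrm{poly}(S)$ means $S^{O(1)}$ with an absolute exponent. As $L\ge S^c$ with $c$ large, we may use finitely many inequalities of the form $\mathrm{poly}(S)\log L\le L^{\Omega(1)}$.

### B.1 The characteristic time is polynomial

**Lemma 9.** *On an instance of size at most $S$, we have $T^\star(\nu)\le\mathrm{poly}(S)$.*

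*Proof.* Let $\xi=\varepsilon/(2+2S^2/\eta)$ and $\chi=\eta/(\eta+\xi)$. Play each $\bar\gamma x_k$ for time $(\bar\gamma\xi)^{-2}$, so that $B=\Sigma/\xi^2$. For $\nu'\in U_\nu(B)$, both means of every action differ by at most $\xi$ between $\nu$ and $\nu'$. Hence, if $a$ is safe for one of the two, $\chi a$ is safe for the other. This gives $\mathrm{opt}(\nu')\le\mathrm{opt}(\nu)/\chi+\xi$.

Let $a^\star$ be optimal for $\nu$. Then $\chi a^\star$ is safe for $\nu'$ and has reward at least $\chi\,\mathrm{opt}(\nu)-\xi$. Its gap is at most $(1/\chi-\chi)S^2+2\xi\le\varepsilon$, because $1/\chi-\chi\le2\xi/\eta$. Thus $B$ is terminal. ∎

For $\tilde\nu\notin\mathcal M$, a large multiple of $\Sigma$ makes $U_{\tilde\nu}$ empty. So $T^\star$ is finite everywhere, and rule (P) is well defined.

### B.2 Proof of Theorem 1(a)

We show that, with high probability, the run of a valid algorithm is itself a schedule after rescaling. Put $\varrho^2=2(1-2\kappa)L$ and $n=\lceil2T^\star L\rceil$.

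**Witnesses.** For $w\in\{1,\dots,n+1\}^K$, let $B_w=\varrho^{-2}\sum_kw_kx_kx_k^\top$. The set $U_\nu(B_w)$ is compact. For each $k$, select a point of it minimizing $x_k^\top\mu'$.

If $B_w$ is not terminal, also select, for each $k$, two points of $U_\nu(B_w)$ such that no level of $x_k$ is correct for both. Such points exist by Helly's theorem on the line. Indeed, the correct levels for each $\nu'$ form a compact interval, possibly empty, and these intervals have empty intersection.

Call the selected points the *witnesses* of $w$. There are at most $3K(n+1)^K$ witnesses in all.

**Change of measure.** Fix a witness $\nu'$. Let $\sigma$ be the first $t\ge0$ at which, after $t$ observations, the algorithm chooses a pull unsafe for $\nu'$ or returns an action incorrect for $\nu'$. With the internal randomness included in the filtration, this is a stopping time. Define
$$E_{\nu'}=\{\sigma\le n,\ \|\nu'-\nu\|_{A_\sigma}\le\varrho\}.$$
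Validity gives $\mathbb P_{\nu'}(E_{\nu'})\le e^{-L}$.

The log-likelihood ratio of $\nu$ to $\nu'$ is $Z_t+v_t/2$, where $v_t=\|\nu'-\nu\|_{A_t}^2$ and $\exp(\lambda Z_t-\lambda^2v_t/2)$ is a $\mathbb P_\nu$-martingale for every real $\lambda$. Therefore
$$\mathbb P_\nu(E_{\nu'},\,Z_\sigma\le\kappa L)\le e^{\kappa L+\varrho^2/2-L}=e^{-\kappa L}.$$
Optional stopping with $\lambda=\kappa L/\varrho^2$ gives
$$\mathbb P_\nu(E_{\nu'},\,Z_\sigma>\kappa L)\le e^{-\kappa^2L/4}.$$
By Lemma 9, the probability that some $E_{\nu'}$ occurs is at most $6K(n+1)^Ke^{-L^{3/5}/4}\le1/S$.

**Extracting a schedule.** Suppose that no $E_{\nu'}$ occurs. We may assume $\tau\le n$, since otherwise the bound holds. For $t\le\tau$, let $w_k$ be one plus the integer part of the sum of the squared levels used on arm $k$ so far. Then
$$A_t\preceq\varrho^2B_w\preceq A_t+\Sigma .$$
Every witness of $w$ has $\|\nu'-\nu\|_{A_t}\le\varrho$, so its stopping time satisfies $\sigma>t$. By the choice of witnesses, $B_w$ certifies $a_{t+1}$ if $t<\tau$, and is terminal if $t=\tau$. The same then holds for $(A_t+\Sigma)/\varrho^2$.

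We obtain a schedule by playing each $\bar\gamma x_k$ for time $(\bar\gamma\varrho)^{-2}$, and then each of $a_1,\dots,a_\tau$ for time $\varrho^{-2}$. Hence
$$\tau\ge\varrho^2T^\star-K/\bar\gamma^2\ge(2T^\star-1/S)L.\qquad∎$$

### B.3 Proofs of Theorems 1(b) and 2

**Validity and running time.** Apply (F1) in $\mathbb R^{2d}$ to the vectors $(a_t,0)$ and $(0,a_t)$, with $V_0=\mathrm{diag}(\Sigma,\Sigma)$. After forced exploration, $b\Sigma\preceq A_t\preceq t\Sigma$. So, with probability at least $1-p$, at all such times
$$\|\hat\nu_t-\nu\|_{A_t}\le\beta_t(p)+1.\tag{1}$$
With $p=\delta$ this gives $\nu\in\mathcal C_t$ throughout, which proves validity for every $L$.

Steps 1 and 2 ask, polynomially many times, whether a rational ellipsoid meets a rational polyhedron. Rule (D) is therefore efficient, by (F2) and (F3).

**Consequences of sufficient information.** From now on, assume (1) with $p=1/S$, and consider times $t\le L^2$. Put $\rho=(1+\kappa)^2\sqrt{2L}$. Then $\beta_t(\delta)+\beta_t(1/S)+3\le\rho/(1+\kappa)$. If $A_t\succeq\rho^2B$, it follows that
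$$\|\nu'-\nu\|_B\le1/(1+\kappa)\quad\text{for all }\nu'\in\mathcal C_t.\tag{2}$$
This has two consequences.

*(i) If $B$ certifies $\gamma x_k$, then $\gamma\le(1+\kappa)\hat\gamma_k$.* Every smaller level is strictly safe on $\mathcal C_t$. Hence $\gamma\le\hat\gamma_k+L^{-2}\le\hat\gamma_k+\kappa\bar\gamma$.

*(ii) If $B$ is terminal and $B\preceq\mathrm{poly}(S)\Sigma$, then some action passes the stopping test.* Let $a$ be correct on $U_\nu(B)$, and take $\nu'\in\mathcal C_t$. By (2), the distance from $((1+\kappa^2)\theta',\mu')$ to $\nu$ in $\|\cdot\|_B$ is at most
$$\frac1{1+\kappa}+\kappa^2(\|\theta\|_B+1)\le1 .$$
So $a$ is correct for this rescaled parameter, and its gap under $\nu'$ is at most $\varepsilon/(1+\kappa^2)$.

Round the level of $a$ strictly down to $\Gamma$, leaving it unchanged if it is zero. The new action is strictly safe on $\mathcal C_t$. Since $|x_k^\top\theta'|\le S^2+\rho\le L$, every difference in the stopping test is at most $\varepsilon/(1+\kappa^2)+2/L<\varepsilon$.

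**The reference schedule.** For rule (D), put $\alpha=d$ and fix a schedule for $\nu$ of duration $T\le T^\star(\nu)+\kappa$.

For rule (P), put $\alpha=1$. By (1), $\|\tilde\nu-\nu\|_\Sigma\le\mathrm{poly}(S)L^{-1/4}\sqrt{\log L}$. Thus $\|\tilde\nu-\nu\|_B\le\kappa$ whenever $B\preceq\mathrm{poly}(S)\Sigma$. For such $B$,
$$U_{\tilde\nu}\big((1-\kappa)^{-2}B\big)\subseteq U_\nu(B),\qquad U_\nu\big((1-\kappa)^{-2}B\big)\subseteq U_{\tilde\nu}(B).$$
The first inclusion and Lemma 9 give $T^\star(\tilde\nu)\le(1-\kappa)^{-2}T^\star(\nu)$. The second then shows that the stretched plan is a schedule for $\nu$. We take it as the reference schedule.

In both cases the reference schedule has duration $T\le T^\star(\nu)+\kappa\,\mathrm{poly}(S)$.

**Tracking.** Let $h=b/(\alpha(1+\kappa)^3\rho^2)$, which agrees with the value in rule (P). Let $A^{(j)}$ be the design matrix after $j$ batches. We claim that, for $j\le\lceil T/h\rceil$ and until the algorithm stops,
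$$A^{(j)}\succeq b\Sigma+\rho^2B(jh).\tag{3}$$
This holds for $j=0$. Assume it for some $j<\lceil T/h\rceil$, and put $E_j=B((j+1)h)-B(jh)$. Since $E_j\preceq h\Sigma$ and $\rho^2h\le b$, we have $A^{(j)}\succeq\rho^2B((j+1)h)$.

Let $\pi_k$ be the fraction of this window that the schedule spends on arm $k$. All its actions in the window are certified by $B((j+1)h)$, so (i) gives
$$E_j\preceq(1+\kappa)^2hV(\pi).$$
Under (P), $\lambda=\pi$. Under (D), $\hat\gamma_k^2x_kx_k^\top\preceq(1+\kappa)dV(\lambda)$ for every $k$, so $V(\pi)\preceq(1+\kappa)dV(\lambda)$. In both cases $\rho^2E_j\preceq bV(\lambda)$. The batch adds at least $bV(\lambda)$, which proves (3).

By (ii), the algorithm stops within $\lceil T/h\rceil$ batches. Each has at most $b+K\le(1+\kappa)b$ pulls. Therefore
$$\tau\le K\lceil b/\bar\gamma^2\rceil+2b+2(1+\kappa)^8\alpha TL\le(2\alpha T^\star+1/S)L .$$
This is below $L^2$, so every time used in the argument lies in the assumed range. ∎

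### B.4 Proof of Proposition 6

**The Yes case.** Let $W$ cover all tests, with $|W|\le q$. The schedule has three steps.

*Step 1.* Play each of the $2r$ basis probes at level $\bar\gamma$ for time $1/(4r^2)$. Since $\bar\gamma M=2r$, this adds $I_d-e_0e_0^\top$ to $B$, in total time at most $1$.

*Step 2.* Every arm $x$ has $x^\top\mu\ge0$, and $\eta=1$. So any $B\succeq\gamma^2xx^\top$ certifies $\gamma x$. Play $\bar\gamma x$ for time $1$, and then $\gamma x$ for time $3$ at each level $\gamma=\bar\gamma,2\bar\gamma,\dots,1/2$. Each action is certified when it is used, and the total added is $xx^\top$, in time $1+6H$.

Do this for $z_0$ and for the probes $Mp_\ell$ with $\ell\in W$. Now $B\succeq I_d$, and $\|p_\ell\|_{B^{-1}}\le1/M$ for $\ell\in W$.

*Step 3.* For each test $i$, take a trigger $Mu$ whose accepted set lies in $W$. For $\nu'\in U_\nu(B)$,
$$u^\top\mu'\ge2\varepsilon-m/M-\sqrt2\,\varepsilon\ge0 .$$
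The trigger is thus certified at full level. Play it for time $1/r$. Afterwards $\|u\|_{B^{-1}}\le\sqrt r/M$, and so
$$\|y_i\|_{B^{-1}}\le\frac{\sqrt r+m}{\varepsilon M}\le\varepsilon .$$

Take $\nu'$ in the final set $U_\nu(B)$. Then $\|\nu'-\nu\|\le1$, and $|y_i^\top\theta'|\le\varepsilon$ because $y_i^\top\theta=0$. Hence $z_0$ is safe with reward at least $1$, and no level of a candidate beats it by more than $\varepsilon$. All probes and triggers have negative reward. So $B$ is terminal, and the duration is at most $2+(q+1)(1+6H)\le16qH$.

**General position.** We claim that, with probability at least $1-2^{-r/2}$,
$$\mathrm{dist}\big(p_\ell,\ \mathrm{span}\{p_{\ell'}:\ell'\in W\setminus\{\ell\}\}\big)\ge\omega\quad\text{whenever }\ell\in W\text{ and }|W|\le r/2.\tag{4}$$
Fix $(W,\ell)$ and condition on the other vectors. Their span has dimension $j<r/2$. In a basis matrix of this span, choose $j$ rows with largest absolute determinant. By Cramer's rule, on the span each other coordinate is a combination of the chosen ones with coefficients in $[-1,1]$.

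If (4) fails, each other coordinate of $p_\ell$ is at distance less than $(j+1)\omega\le1/(4N)$ from a value determined by the chosen coordinates of $p_\ell$. At most one grid point qualifies, so this has probability at most $(2N)^{-r/2}$. There are at most $N^{r/2}$ pairs $(W,\ell)$, which proves the claim.

**The No case.** Assume (4), and take any schedule, of duration $T$. Put $Q(t)=B(t)+R^2I_d$. Every arm satisfies $\|\bar\gamma x\|\le R$ and $x^\top\mu\ge0$. Consequently
$$\|w\|_{Q(t)}\le1\quad\Longrightarrow\quad(\theta+w,\mu),\ (\theta,\mu+w)\in U_\nu(B(t)).\tag{5}$$

*What can be played.* By (5), the action $a$ played at time $t$ satisfies $\|a\|_{Q(t)^{-1}}\le1+a^\top\mu$. Call a trigger $Mu$ *open* at time $t$ if $\|u\|_{Q(t)^{-1}}\le4\varepsilon$.

A multiple of a probe has $a^\top\mu=0$. A multiple of a trigger that is not open has $a^\top\mu\le\frac12\|a\|_{Q(t)^{-1}}$, since $u^\top\mu=2\varepsilon$. A candidate at any level has $\|a\|_{Q(t)^{-1}}\le\sqrt5/R$. Hence
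$$\|a\|_{Q(t)^{-1}}^2\le4\quad\text{unless }a\text{ is a multiple of an open trigger}.\tag{6}$$

*What must be learned.* Let $a$ be correct on $U_\nu(B(T))$. Every candidate $z$ is safe for $\mu$ and satisfies $(z-a)^\top\theta\ge0$. By (5), $(z-a)^\top w\le\varepsilon$ whenever $\|w\|_{Q(T)}\le1$. So $\|z-a\|_{Q(T)^{-1}}\le\varepsilon$, and
$$\|y_i\|_{Q(T)^{-1}}\le2\varepsilon\quad\text{for every test }i.\tag{7}$$

*A potential.* We use the elliptical potential restricted to the complement of a subspace $F$. With $P$ an orthonormal basis matrix of $F^\perp$, let
$$\Phi_t(F)=\log\det\big(P^\top Q(t)P/R^2\big).$$
Then $\Phi_t(F)\ge0$ and $\Phi_0(F)=0$. For a vector $y$, put
$$\psi(y)=y^\top P(P^\top Q(t)P)^{-1}P^\top y=\max\{(y^\top w)^2:\ w\in F^\perp,\ \|w\|_{Q(t)}\le1\}.$$
This vanishes on $F$ and is at most $\|y\|_{Q(t)^{-1}}^2$. While $a$ is played, $\frac{d}{dt}\Phi_t(F)=\psi(a)$.

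For $y\notin F$, take the last column of $P$ along the projection of $y$ on $F^\perp$. The cofactor formula gives
$$\Phi_t(F+\mathbb Ry)=\Phi_t(F)+\log\frac{R^2\psi(y)}{\mathrm{dist}(y,F)^2}.$$
The last term is nonpositive because $Q(t)\succeq R^2I_d$. So enlarging $F$ never increases the potential. Moreover $16R^2\varepsilon^2/\omega^2\le\varepsilon$, and therefore
$$\mathrm{dist}(y,F)\ge\omega,\quad\|y\|_{Q(t)^{-1}}\le4\varepsilon\quad\Longrightarrow\quad\Phi_t(F+\mathbb Ry)\le\Phi_t(F)-H\log2.\tag{8}$$

*Accounting.* For a label set $W$, let $F_W$ be spanned by $e_0$, the $p_\ell$ with $\ell\in W$, and the $e_i$ of the tests covered by $W$. Start with $W=\emptyset$. Whenever an open trigger has an accepted set $J\not\subseteq W$, replace $W$ by $W\cup J$, treating one trigger at a time. This is well defined, since each trigger is open on a closed final segment of time, possibly empty.

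Between updates, all open triggers lie in $F_W$. By (6), $\Phi_t(F_W)$ then grows at rate at most $4$.

Put $j^\star=\lfloor s/m\rfloor$. In each of the first $j^\star$ updates, $|W\cup J|\le s\le r/2$. Project on $\mathrm{span}(f_1,\dots,f_r)$ and apply (4) to a label in $J\setminus W$. This shows that the trigger direction $u$ satisfies $\mathrm{dist}(u,F_W)\ge\omega$. Since $u\in F_{W\cup J}$, (8) shows that the update lowers the potential by at least $H\log2$. If $j^\star$ updates occur, nonnegativity gives $4T\ge j^\star H\log2$.

Otherwise the final $W$ has at most $s$ labels and leaves at least $r/2\ge j^\star$ tests uncovered. Add their vectors $y_i$ to $F_W$ one at a time. Each is at distance $1$ from the current subspace. By (7) and (8), we again get $4T\ge j^\star H\log2$.

Finally $j^\star\ge s/(2m)$, so $T\ge sH/(12m)$. ∎

### B.5 Key lemmas on coloured graphs

Consider graphs whose vertices are coloured. The *colour degree* of a vertex is the number of distinct colours among its neighbours. A nonempty graph is *$\Delta$-robust* if every colour degree exceeds $\Delta$ and the graph stays connected when the vertices of any set of at most $\Delta$ colours are deleted. A vertex set is a *backbone* if it induces a connected subgraph and every vertex of the graph has a neighbour in it. Supersets of backbones are backbones.

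In both lemmas, the graph has at most $r$ vertices and $m=\lceil\log_2r\rceil$.

**Lemma 10.** *A nonempty graph whose colour degrees all exceed $(m+1)\Delta$ has a $\Delta$-robust induced subgraph.*

*Proof.* While the deletion of at most $\Delta$ colours disconnects the graph, delete them and keep the smallest component. This at least halves the number of vertices, and lowers each remaining colour degree by at most $\Delta$. It can happen at most $m$ times. ∎

**Lemma 11.** *Let $G$ be $\Delta$-robust, where $\Delta\ge4m(m+1)^2/\zeta^2$ and $0<\zeta\le1$. Select each colour independently with probability $\zeta$. The vertices of the selected colours form a backbone with probability at least $1-(m+1)/r$.*

*Proof.* We follow the layered argument of Censor-Hillel et al. (2014). By monotonicity, it suffices to select colours in $m+1$ independent rounds, each with probability $p=\zeta/(m+1)$. Note that $p^2\Delta\ge4m$. After the first round, every vertex has a selected neighbour, except with probability $re^{-p\Delta}\le1/r$. Assume this holds.

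Let $V$ be the selected vertex set before a later round. Suppose $G[V]$ is disconnected, and let $Y$ be one of its components. We claim that there are at least $\Delta/2$ paths from $Y$ to $V\setminus Y$, each with one or two internal vertices outside $V$, and with pairwise disjoint sets of internal colours.

Given at most $\Delta/2$ such paths, delete their internal colours. None of these colours appears in $V$, which is a union of colour classes. The remaining graph is connected, so it contains a shortest path $w_0,\dots,w_j$ from $Y$ to $V\setminus Y$. Its internal vertices lie outside $V$, and $j\ge2$. If $j\ge4$, a neighbour of $w_2$ in $V$ would give a shorter path, whether that neighbour lies in $Y$ or not. So $j\le3$, and the claim follows by iteration.

In the new round, these paths are fully selected independently, each with probability at least $p^2$. Thus $Y$ fails to join another component with probability at most $e^{-p^2\Delta/2}\le r^{-2}$. Every new vertex has a neighbour in $V$, so no new component appears. The number of components therefore at least halves, except with probability $1/r$. After $m$ rounds, one component remains. ∎

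### B.6 Proof of Proposition 5

Take a 3-CNF formula with $n_0$ clauses, where $n_0$ is large. Apply (F4) to obtain a formula $\varphi$ with $n$ clauses. By repeating all clauses equally, assume $n\ge n_0$. Set
$$r=\lfloor n^{1/3}\rfloor,\qquad m=\lceil\log_2r\rceil,\qquad\zeta=m^{-(c_0+2)},$$
$$\Delta=\lceil4m(m+1)^2/\zeta^2\rceil,\qquad D=(m+1)\Delta+1,\qquad q=4mD,\qquad s=\lfloor r/(2D)\rfloor .$$
These satisfy the bounds in the proposition for a suitable $C_0$.

**Construction.** There are $q$ colours, split into $m$ groups of size $4D$. Each colour $v$ receives a set $\Psi_v$ containing each clause independently with probability $\zeta$. A label of colour $v$ is an assignment to the variables of $\Psi_v$ that satisfies $\Psi_v$. Two labels are *adjacent* if they have different colours and agree on their common variables.

Each of the $r$ tests independently picks one uniform colour from each group. Its accepted sets consist of pairwise adjacent labels, one of each picked colour.

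With probability $1-o(1)$, all $|\Psi_v|\le2\zeta n$; we abort otherwise. The instance is then built in time $2^{O(\zeta nm)}n^{O(1)}=2^{O(n_0/\log n_0)}$.

If $\varphi$ is satisfiable, the $q$ restrictions of a satisfying assignment cover every test. From now on, assume that $\varphi$ is unsatisfiable.

**Few tests fit within $D$ colours.** A fixed set of $D$ colours contains all the colours of a given test with probability at most $4^{-m}\le r^{-2}$. Since $q\le r$, the probability that some such set contains more than $D$ tests is at most
$$q^D\,r^{D+1}\,r^{-2(D+1)}\le1/r .$$
Assume that this does not happen.

**No small set of labels is robust.** Fix an abstract $\Delta$-robust graph $G$ on at most $r$ vertices, coloured with the $q$ colours. Call a clause *good* for $G$ if the vertices whose colours received that clause form a backbone. These events are independent across clauses. By Lemma 11, each fails with probability at most $\epsilon_0/2$. By Hoeffding's inequality, more than $\epsilon_0n$ of them fail with probability at most $e^{-\epsilon_0^2n/2}$.

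There are at most $r2^{r^2}q^r=e^{o(n)}$ such coloured graphs. So, with probability $1-o(1)$, every one of them has at least $(1-\epsilon_0)n$ good clauses. Assume this as well.

Suppose that at most $r$ labels induce a $\Delta$-robust graph. For a good clause, the labels in its backbone all give the same satisfying values to its variables, by connectivity. For two good clauses, some label of one backbone is adjacent to a label of the other, so the two sets of values agree on common variables. One assignment therefore satisfies all good clauses, which contradicts (F4).

**Counting covered tests.** By Lemma 10, every nonempty set of at most $r$ labels now contains a label of colour degree less than $D$ within that set. Given $W$ with $|W|\le s$, remove such labels one at a time.

For each test covered by $W$, fix an accepted set inside $W$, and charge the test to the first label removed from that set. All tests charged to one label fit within $D$ colours: its own colour and those of its neighbours at the time of removal. So each label is charged at most $D$ times, and $W$ covers at most $Ds\le r/2$ tests.

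We thus obtain a No instance with probability $1-o(1)$. A randomized polynomial-time algorithm for Gap-Cover would decide the original formula in time $2^{o(n_0)}$. ∎

### B.7 Proof of Theorem 4

**Part (a).** Start from (F5), with soundness $\epsilon=2^{-c_1j}$. Take copies of the two sides until they have equal size, and join every left copy to every right copy by the original constraints. This preserves the value and gives a regular graph, on $q$ vertices say.

Let the labels be the pairs (vertex, symbol). Let the tests be the edges, with the permitted pairs as accepted sets, so that $m=2$. In the satisfiable case, $q$ labels cover every test.

Put $s=\lfloor q/(16\sqrt\epsilon)\rfloor$, and suppose that at most $s$ labels cover more than half of the edges. Fewer than $q/8$ vertices hold more than $8s/q$ of these labels, and those vertices touch at most a quarter of the edges. Choose one held label uniformly at each vertex that has one. The expected fraction of satisfied edges exceeds $\frac14(q/(8s))^2\ge\epsilon$. Hence the unsatisfiable case gives a No instance.

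Repeat all tests equally, so that $r$ is at least $2s$ and at least the previous description length. The bandit instance then has size $d^{O(1)}$, with $d=n^{O(j)}$, and $s/(mq)=\Omega(2^{c_1j/2})$. Apply Corollary 7, taking $j$ a large constant for the first claim and a large power of $\log n$ for the second.

**Part (b).** Choose $m\ge7$, $a=(m-1)/2$ and $a'=a-1$ such that $1/a'<\xi$. Put
$$q=\lfloor N^{1/(3a)}\rfloor,\qquad r=\lfloor q^{a'}\rfloor,\qquad s=\lfloor r/4\rfloor .$$
Then $q^{1+a'}\le N^{1/3}$, so the conjecture applies. Let the labels be the vertices. Assign each hyperedge, as an accepted set, to an independent uniformly random test.

In the dense case, some $q$ vertices span at least $q^{1+a'}/m$ hyperedges. They cover every test, except with probability at most $re^{-q/m}=o(1)$.

In the random case, the edge probability is $p=N^{-(m-1)/2}$ and $s\le N^{1/3}$. The probability that some $s$ vertices span $2s$ hyperedges is at most
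$$N^s\big(e\,s^{m-1}p/2\big)^{2s}\le\big(2N^{1-(m-1)/3}\big)^s=o(1).$$
So, with high probability, no $s$ labels cover more than $r/2$ tests.

The bandit instance has size $N^{O(m)}=d^{O(1)}$, and $s/(mq)=\Omega(d^{1-1/a'})$. Corollary 7 completes the proof. ∎
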